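\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Exact detectability threshold of sparse two-group graphs with arbitrarily overlapping similarity annotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Node annotations can reveal modules that are undetectable from a graph alone. We determine when they do so in the symmetric two-group stochastic block model with bounded mean degree $c$ and bias $\theta$. The annotations form an arbitrary deterministic hypergraph. They act on the group labels as a known zero-field ferromagnetic Ising prior, with couplings bounded away from zero. We prove that a positive expected overlap is attainable if and only if $c\theta^2\chi>1$, where $\chi$ is a truncated sum of squared prior correlations per node, and that polynomial time then suffices. The formula can fail if annotations also express dissimilarity.
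\end{abstract}

\maketitle

\section{Introduction}

The nodes of a network usually carry labels such as keywords, affiliations, or locations, and one would like to know how much they contribute to the detection of modules. Without annotations, the limit of detection is known exactly. In the symmetric two-group stochastic block model (SBM) with mean degree $c$ and bias $\theta$, the groups can be partially recovered if and only if $c\theta^2>1$ \cite{Decelle,MNS1,Massoulie,MNS2}.

One way to use annotations is to let them define a prior on the groups \cite{NewmanClauset,Hric}. Another is the scotch-taping of Kawamoto \cite{Kawamoto}, which attaches each annotation to the graph as a factor node. That work asks how such external hyperedges affect inference, and studies spectral clustering by replica calculations and experiments. Rigorous thresholds are available when the side information comes from a random mean-field model, such as Gaussian covariates \cite{Deshpande,LuSen} or additional random layers \cite{Gong}. The Kesten--Stigum bound has also been attained for random hyperedges of several sizes \cite{Fernandez}. For dense matrices with random generative priors, Aubin \emph{et al.}\ \cite{Aubin} located the transition and proposed a spectral method that uses the prior covariance. An Ising prior on the observed graph itself has been studied by the cavity method \cite{DellAbate}. These analyses depend on a particular random model of the side information. Actual annotations may be nested, spatial, or heavily overlapping, and their factor graph may be full of short cycles.

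Here we find the threshold for \emph{every} annotation hypergraph, in the two-group model with a known ferromagnetic prior whose couplings are bounded away from zero. The annotations enter through one number $\chi\in[1,\infty]$, and the threshold moves from $c\theta^2=1$ to $c\theta^2\chi=1$. At and below this point no estimator succeeds. Above it a polynomial-time algorithm attains a positive expected overlap. Thus, however the annotations are arranged, there is no computationally hard phase for this task. We are not aware of an earlier exact threshold at this level of generality.

Our algorithm builds on the self-avoiding-walk estimators of Refs.~\cite{Massoulie,MNS2,HopkinsSteurer}. The converse follows the strategy of reducing to a tree \cite{MNS1}. The annotation cycles survive this reduction, and we control them with the correlation inequality of Ding, Song, and Sun \cite{DSS}.

\section{Annotations as a factor graph}\label{sec:model}

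Let $U=\{1,\dots,N\}$ be the physical nodes, and let $h_i^r=1$ if node $i$ has annotation $r\in\{1,\dots,R\}$ and $h_i^r=0$ otherwise. The matrix $H=(h_i^r)$ is deterministic and may depend on $N$ in any way. Each factor node $r$ carries a hidden spin $s_r$, the group that the annotation favors. The group labels $\sigma\in\{\pm1\}^N$ have the law
\begin{equation}\label{eq:prior}
\mu(\sigma)\propto\sum_{s\in\{\pm1\}^R}\exp\Big(\sum_{i,r}h_i^rJ_{ir}\sigma_is_r\Big)
\propto\prod_r\cosh\Big(\sum_ih_i^rJ_{ir}\sigma_i\Big).
\end{equation}
We assume $J_0\le J_{ir}<\infty$ for a constant $J_0>0$. Positivity says that a shared annotation indicates similarity. Annotations unrelated to the groups are omitted from $H$.

Given $\sigma$, the graph $G$, with adjacency matrix $A$, contains each pair $\{i,j\}$ independently with probability
\begin{equation}\label{eq:sbm}
p_{ij}=\frac cN(1+\theta\sigma_i\sigma_j),
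\end{equation}
where $c>0$ and $0<|\theta|<1$ are fixed. An estimator $\hat\sigma\in\{\pm1\}^N$ may use $G,H,J,c,\theta$ and private randomness. Its overlap is $q=N^{-1}\sum_i\hat\sigma_i\sigma_i$. We call the groups \emph{detectable} if some estimator has $\liminf_N\E|q|>0$.

The question is which $H$ make the groups detectable. Section~\ref{sec:threshold} states the answer. Section~\ref{sec:recovery} gives the algorithm, which also works for deterministic labels, and Sec.~\ref{sec:converse} proves the converse. Section~\ref{sec:examples} evaluates the threshold for specific annotations. The longer calculations are in the appendices.

\section{Detectability of annotated graphs}\label{sec:threshold}

Let $C_{ij}=\E\sigma_i\sigma_j$ be the prior correlations, and put $\bar C=N^{-2}\sum_{i,j}C_{ij}$. Griffiths' inequalities \cite{FV} state that $C_{ij}$ is nonnegative and nondecreasing in each coupling.

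An \emph{$M$-pattern} is a symmetric subset $\Gamma\subset U\times U$ that contains the diagonal and has at most $M$ elements in each row. Define
\begin{equation}\label{eq:chi}
\chi_{N,M}=\max_{M\text{-patterns }\Gamma}\frac1N\sum_{(i,j)\in\Gamma}C_{ij}^2,
\qquad
\chi=\lim_{M\to\infty}\lim_{N\to\infty}\chi_{N,M}.
\end{equation}
We require only that $\liminf_N$ and $\limsup_N$ give the same value of $\chi$, which always holds along a subsequence. The truncation discards correlations carried by a negligible fraction of the nodes. For example, a single annotation on $N^{2/3}$ nodes makes $N^{-1}\sum_{i,j}C_{ij}^2$ diverge but leaves $\chi=1$.

\begin{theorem}\label{thm:main}
Consider the model (\ref{eq:prior})--(\ref{eq:sbm}), with any sequence of annotation matrices and with $J_{ir}\ge J_0>0$.

(a) If $\chi<\infty$, every estimator satisfies $\limsup_N\E q^2\le m_*$, where $m_*$ is the largest solution of
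\begin{equation}\label{eq:fixed}
m=\chi\,(1-e^{-c\theta^2m}).
\end{equation}
In particular, $q\to0$ in probability if $c\theta^2\chi\le1$.

(b) If $c\theta^2\chi>1$, including the case $\chi=\infty$, a randomized algorithm running in time polynomial in the input size attains $\liminf_N\E|q|>0$.
\end{theorem}

The formula has a simple reading. Information arriving at node $i$ through an edge passes to node $j$ through the annotations with weight $C_{ij}^2$. It then leaves $j$ through an average of $c$ edges, each of weight $\theta^2$. Since $m_*\to0$ as $c\theta^2\chi\downarrow1$, the transition is continuous.

\section{Recovery with a general tape}\label{sec:recovery}

We first forget the prior. A \emph{tape} is a symmetric matrix $W$ with entries in $[-1,1]$, supported on an $M$-pattern $\Gamma$. For a labeling $\sigma$, put
\begin{equation}
\alpha=\frac1N\sigma^\top W\sigma,\qquad D=\frac1N\sum_{i,j}W_{ij}^2,\qquad
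\Delta=\frac1N\sum_{i,j}\sigma_iW_{ij}^2 .
\end{equation}
The ratio $\alpha^2/D$ is a rescaled kernel--target alignment \cite{Cristianini}. The quantity $\Delta$ measures the imbalance of the tape between the groups.

\begin{theorem}\label{thm:tape}
Fix $c,\theta,M$ and $\delta>0$. There are $\kappa>0$ and a randomized polynomial-time algorithm, with input $(G,W)$, for which the following holds when $N$ is large. If the deterministic pair $(\sigma,W)$ satisfies
\begin{equation}\label{eq:align}
D\ge\delta,\qquad c\theta^2\alpha^2\ge(1+\delta)(D+|\Delta|),
\end{equation}
and $G$ is drawn from Eq.~(\ref{eq:sbm}), then $\E|q|\ge\kappa$.
\end{theorem}

The algorithm sums over paths that alternate between the graph and the tape. A \emph{link} is an ordered pair $(a,b)\in\Gamma$, possibly with $a=b$. Its \emph{shadow} is the union of rows $a$ and $b$ of $\Gamma$. Two links \emph{conflict} if their shadows intersect. Let $L=\lceil\log N/\log(1+\delta)\rceil$. A \emph{taped path} from $u$ to $v$ is a sequence of pairwise nonconflicting links $(a_l,b_l)$, $0\le l\le L$, starting with $(u,u)$ and ending with $(v,v)$. Its edges are the distinct pairs $e_l=\{b_{l-1},a_l\}$, $1\le l\le L$. Define
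\begin{equation}\label{eq:P}
P_{uv}=\sum_{\text{taped paths}}\ \prod_{l=1}^{L-1}W_{a_lb_l}\prod_{l=1}^{L}\Big(A_{e_l}-\frac cN\Big).
\end{equation}
Appendix~\ref{app:moments} shows that, under Eq.~(\ref{eq:align}), $\sigma_u\sigma_vP_{uv}$ has a mean comparable to its root mean square. Appendix~\ref{app:algorithm} computes and rounds one row of $P$. Together they prove Theorem~\ref{thm:tape}.

As an illustration, suppose that annotation sizes and the number of annotations per node are bounded. Let $W_0\ne0$ be the off-diagonal part of $HH^\top$, with associated quantities $\alpha_0$ and $D_0$. Taking $W\propto I+(\alpha_0/D_0)W_0$ gives $\alpha^2/D=1+\alpha_0^2/D_0$. When $\Delta\to0$, it therefore suffices that $c\theta^2(1+\alpha_0^2/D_0)$ exceed one by a fixed margin, however the labels were produced. The coefficient $\alpha_0/D_0\in[-1,1]$ can be guessed from a finite grid, which costs a constant factor in $\E|q|$.

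\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $M$ with $c\theta^2\liminf_N\chi_{N,M}>1$. The partition function of a zero-field ferromagnetic Ising model has a fully polynomial randomized approximation scheme \cite{JS}. Adding a unit coupling between $i$ and $j$ multiplies it by $\cosh1+C_{ij}\sinh1$. We can therefore estimate all $C_{ij}$ to within $1/N$, with probability $1-o(1)$, by a symmetric matrix with entries in $[0,1]$ and unit diagonal. Condition on such an estimate.

Let $W$ be its restriction to an $M$-pattern maximizing the sum of squared entries. This is a maximum-weight simple $b$-matching problem, which is solvable in polynomial time \cite{Schrijver}. Then
\[
D=\chi_{N,M}+o(1),\qquad \E\alpha=D+o(1),\qquad \E\Delta^2\le M^2\bar C .
\]
Choose $\zeta\in(0,1)$ so that $c\theta^2(D-\zeta)^2\ge(1+\zeta)(D+\zeta)$ for all large $N$. Since $\alpha\le M$, we have $\Prob(\alpha\ge D-\zeta)\ge\zeta/(2M)$ for large $N$.

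If $\bar C\le\zeta^3/(4M^3)$, Chebyshev's inequality gives $\Prob(|\Delta|>\zeta)\le\zeta/(4M)$. Equation~(\ref{eq:align}) then holds with $\delta=\zeta$ with probability at least $\zeta/(4M)$, and Theorem~\ref{thm:tape} applies. Otherwise the constant estimator has $\E|q|\ge\E q^2=\bar C>\zeta^3/(4M^3)$. Choosing between the two estimators by a fair coin proves the claim.
\end{proof}

The constant estimator is needed only when the prior makes the group sizes unbalanced. By Lemma~\ref{lem:local} below, this requires $\chi=\infty$.

\section{Undetectable phase of the stochastic block model}\label{sec:converse}

\subsection{Influence of revealed labels}

We use Theorem~1.1 of Ref.~\cite{DSS}. For a ferromagnetic Ising model on a finite graph, let $g$ and $f$ be external fields with values in $[-\infty,\infty]$ and $[0,\infty]$, respectively, that are not both infinite at any vertex. Then
\[
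\langle\sigma_i\rangle_{g+f}-\langle\sigma_i\rangle_{g-f}\le\langle\sigma_i\rangle_{f}-\langle\sigma_i\rangle_{-f}.
\]
Apply this to the bipartite model in Eq.~(\ref{eq:prior}), with $f$ infinite at $j$, $g$ infinite on $S$, and both zero elsewhere. Together with the FKG inequality \cite{FV}, it gives
\begin{equation}\label{eq:influence}
0\le\tfrac12\big(\E[\sigma_i\mid\sigma_S,\sigma_j=1]-\E[\sigma_i\mid\sigma_S,\sigma_j=-1]\big)\le C_{ij}
\end{equation}
for distinct $i,j\notin S$ and every value of $\sigma_S$.

We need two direct consequences. For trees, a bound of the first kind is due to Evans \emph{et al.}\ \cite{EKPS}. The second uses the sequential coupling of Ref.~\cite{DSS}.

\begin{lemma}\label{lem:influence}
(i) For $i\in U$ and $S\subset U$, $\E\big[\E[\sigma_i\mid\sigma_S]^2\big]\le\sum_{j\in S}C_{ij}^2$.

(ii) For disjoint $S,S'\subset U$, the total variation distance between the law of $(\sigma_S,\sigma_{S'})$ and the product of its two marginals is at most $\sum_{i\in S,j\in S'}C_{ij}$.
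\end{lemma}

\begin{proof}
(i) This is trivial if $i\in S$. Otherwise reveal the spins of $S$ one at a time. The conditional mean of $\sigma_i$ is a martingale starting at zero. Its increment at $j$ is $b(\sigma_j-\E[\sigma_j\mid\text{past}])$, where $b$ depends only on the past and $0\le b\le C_{ij}$ by Eq.~(\ref{eq:influence}). Sum the variances.

(ii) Take two values of $\sigma_{S'}$ differing only at $j$, and couple the spins of $S$ one at a time. By Eq.~(\ref{eq:influence}), the first disagreement occurs at $i$ with probability at most $C_{ij}$. Changing the spins of $S'$ successively, any two conditional laws of $\sigma_S$ are within the stated distance. Average over the conditions.
\end{proof}

A channel with input $s=\pm1$ and output $Y$ is \emph{symmetric} if an involution of the outputs exchanges the two output laws. Its \emph{strength} is $t=\E_0[\E_0[s\mid Y]^2]$, where $\E_0$ refers to a uniform input. The next lemma says that revealing $s$ with probability $t$ is at least as useful as observing $Y$. This comparison underlies information percolation \cite{AbbeBoix,PolyanskiyWu}.

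\begin{lemma}\label{lem:erasure}
Let $Y$ be the output of a symmetric channel of strength $t$ with input $s$. Let $X$ be bounded, and suppose that $(X,Z)$ is independent of $Y$ given $s$. Then
\[
\E\big[\E[X\mid Z,Y]^2\big]\le(1-t)\,\E\big[\E[X\mid Z]^2\big]+t\,\E\big[\E[X\mid Z,s]^2\big].
\]
\end{lemma}

\begin{proof}
Condition on $Z$. Since $\E[X\mid s]$ is affine in $s$, it suffices to show that $\operatorname{Var}\E[s\mid Y]\le t(1-x^2)$, where $x=\E s$ and we may assume $|x|<1$. Put $y=\E_0[s\mid Y]$, which has a symmetric law under $\E_0$. The law of $Y$ has density $1+xy$ relative to its law under $\E_0$, and $\E[s\mid Y]=(x+y)/(1+xy)$. Thus
\[
\operatorname{Var}\E[s\mid Y]=(1-x^2)^2\,\E_0\frac{y^2}{1+xy}=(1-x^2)^2\,\E_0\frac{y^2}{1-x^2y^2}\le t(1-x^2).\qedhere
\]
\end{proof}

\subsection{Decomposition into patches}

Call two nodes neighbors in $H$ if they share an annotation. Let $d(i,j)$ be the resulting distance and $B_\ell(i)$ the ball of radius $\ell$. We have assumed nothing about these balls, but finiteness of $\chi$ controls them.

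\begin{lemma}\label{lem:local}
If $\chi<\infty$, then $\bar C\to0$. Moreover, for all positive integers $\ell$ and $M$,
\[
\limsup_N\frac1N\#\{i:|B_\ell(i)|>M\}\le\frac{\chi}{M(\tanh J_0)^{16\ell}}.
\]
\end{lemma}

\begin{proof}
Divide $U$ at random into sets of size $M$, with a remainder of singletons, and use these sets as the cliques of a pattern. Averaging gives $\chi_{N,M}\ge(M-1+o(1))N^{-2}\sum_{i\ne j}C_{ij}^2$. Since $M$ is arbitrary, $N^{-2}\sum_{i,j}C_{ij}^2\to0$, and so $\bar C\to0$.

Deleting all couplings outside a shortest path shows that $C_{ij}\ge(\tanh J_0)^{2d(i,j)}$. Let $Z=\{i:|B_\ell(i)|>M\}$, and choose a maximal subset $Z_0\subset Z$ whose mutual distances exceed $2\ell$. Assign every node within distance $2\ell$ of $Z_0$ to a nearest element of $Z_0$. The resulting cells cover $Z$ and have diameter at most $4\ell$. The cell of $z$ contains $B_\ell(z)$, so it can be divided into cliques of sizes between $M$ and $2M$. This gives $\chi_{N,2M}\ge(|Z|/N)\,M(\tanh J_0)^{16\ell}$.
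\end{proof}

For the rest of this section assume $\chi<\infty$. Fix $\varepsilon>0$ and an integer $\ell\ge1+\chi/\varepsilon$. Call $i$ \emph{light} if $|B_{2\ell}(i)|\le M$, and \emph{heavy} otherwise. By Lemma~\ref{lem:local} we can fix $M$ so that, for large $N$, at most $\varepsilon N$ nodes are heavy.

Consider the pairs $(i,j)$ with $d(i,j)\le\ell$ and at least one light member, together with the diagonal. They form an $M$-pattern, because $B_\ell(i)\subset B_{2\ell}(j)$ whenever $j\in B_\ell(i)$. Hence, for large $N$,
\begin{equation}\label{eq:ball}
\frac1N\sum_{v\text{ light}}\ \sum_{j\in B_\ell(v)}C_{vj}^2\le\chi+\varepsilon .
\end{equation}
By the pigeonhole principle, some $k\in\{1,\dots,\ell\}$, possibly depending on $N$, satisfies
\begin{equation}\label{eq:shell}
\frac1N\sum_{v\text{ light}}\ \sum_{j:\,d(v,j)=k}C_{vj}^2\le\varepsilon .
\end{equation}

For a light node $v$, define its \emph{patch} $\Lambda(v)=B_k(v)$, its \emph{core} $V(v)=B_{k-1}(v)$, and its \emph{shell} $S(v)=\Lambda(v)\setminus V(v)$. For a heavy node, put $\Lambda(v)=S(v)=\{v\}$ and $V(v)=\emptyset$. Every patch has at most $M$ nodes, and every node lies in at most $M$ patches. The shell separates the core from all other nodes in $H$. By Eq.~(\ref{eq:shell}) and Lemma~\ref{lem:influence}, revealing it gives little information on a typical center.

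\subsection{Message-passing inequality}

The \emph{patch tree} of depth $L$ is generated as follows. In this subsection and Appendix~\ref{app:tree}, $L$ is fixed.
\begin{enumerate}
\item The root center has a uniform position $o\in U$ and a uniform label.
\item A center at $v$ draws its own copy of $\sigma_{\Lambda(v)}$ from $\mu$, conditioned on the label of $v$. Centers in generation $L$ are treated as heavy.
\item Each core node $j$ has a Poisson($c$) number of child centers. Each child has an independent uniform position in $U$. Its label is $\sigma_j$ with probability $(1+\theta)/2$ and $-\sigma_j$ otherwise.
\end{enumerate}
An observer sees the positions, the attachments, and all shell labels. Let $m_L$ be the mean square of the conditional expectation of the root label given these data. In particular, $m_0=1$.

\begin{lemma}\label{lem:tree}
For fixed $\varepsilon$ and $L$, every estimator satisfies $\E q^2\le m_L+o(1)$ as $N\to\infty$.
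\end{lemma}

The proof is in Appendix~\ref{app:tree}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Consider the tree of depth $L+1$ with a light root $v$. The data below a child of $j\in V(v)$ are the output of a channel with input $\sigma_j$. This channel is symmetric, because $\mu$ is invariant under a global flip, and its strength is $\theta^2m_L$. Different children give conditionally independent outputs.

Condition on the numbers of children. By Lemma~\ref{lem:erasure}, we may replace the channels one at a time by channels that reveal their inputs with probability $\theta^2m_L$. After averaging over the Poisson numbers, each core node is revealed independently with probability $t=1-e^{-c\theta^2m_L}$. Lemma~\ref{lem:influence}(i) now bounds the mean square of the conditional expectation of $\sigma_v$ by
\[
\sum_{j\in S(v)}C_{vj}^2+t\sum_{j\in V(v)}C_{vj}^2 .
\]
Heavy roots contribute at most $\varepsilon$ in total. Equations~(\ref{eq:ball}) and (\ref{eq:shell}) therefore give
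\begin{equation}
m_{L+1}\le f_\varepsilon(m_L),\qquad
f_\varepsilon(m)=\min\big\{1,\ 2\varepsilon+(\chi+\varepsilon)(1-e^{-c\theta^2m})\big\}.
\end{equation}
Since $f_\varepsilon$ is nondecreasing, Lemma~\ref{lem:tree} yields $\limsup_N\E q^2\le f_\varepsilon^{\circ L}(1)$. Let $\varepsilon\to0$ and then $L\to\infty$. The iterates $f_0^{\circ L}(1)$ decrease to a number $m$ with $m\le\chi(1-e^{-c\theta^2m})$, and concavity gives $m\le m_*$. Finally, $m_*=0$ when $c\theta^2\chi\le1$, because $1-e^{-x}<x$ for $x>0$.
\end{proof}

The bound $J_{ir}\ge J_0$ was used only for the second part of Lemma~\ref{lem:local}. It can be replaced by $J_{ir}\ge0$ if annotation sizes and the number of annotations per node are bounded.

\section{Analysis of annotations using the threshold formula}\label{sec:examples}

\subsection{Large classes and small classes}

Suppose that each node has exactly one annotation and that all couplings equal $J$. A node then disagrees with its factor node with probability $\xi=(1-\tanh J)/2$. Distinct nodes have correlation $(1-2\xi)^2$ if they share a class, and zero otherwise. Suppose that the size of the class of a uniform node converges in law to $d_*\in\{1,2,\dots,\infty\}$. The groups are detectable exactly when
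\begin{equation}\label{eq:classes}
c\theta^2\big[1+(1-2\xi)^4\,\E(d_*-1)\big]>1 .
\end{equation}

Reference~\cite{Kawamoto} found no general preference, for spectral clustering, between a few large hyperedges and many small ones with the same total size. Its analysis assumes $R=o(N)$. In the present example this forces $d_*=\infty$, and every $\theta\ne0$ is detectable. When $\E d_*<\infty$, the sizes matter. Replacing the classes by smaller ones with independent hidden spins, so that $\E d_*$ decreases, strictly raises the threshold at the same total size $N$.

The proof also covers a Bayesian version of the model of Ref.~\cite{NewmanClauset}. Give each class an independent uniform probability in $[0,1]$ of producing the label $+1$. Then $C_{ij}=1/3$ within a class. If $n$ other members have been revealed, the influence in Eq.~(\ref{eq:influence}) is $1/(n+3)\le C_{ij}$. The prior is flip symmetric and factorizes over classes, and Lemma~\ref{lem:local} holds with $(\tanh J_0)^2$ replaced by $1/3$. These are all the properties used above. The condition for detectability is therefore $c\theta^2[1+\E(d_*-1)/9]>1$.

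\subsection{Spatial annotations}

Let $U$ be a growing cube in $\mathbb Z^n$, with one annotation for each pair of adjacent sites. Equation~(\ref{eq:prior}) is then the Ising model with free boundary at inverse temperature $\beta$, where $\tanh\beta=\tanh^2J$. Its correlations increase to those of the infinite-volume free state, and so, at every $\beta>0$,
\begin{equation}
\chi=\sum_{x\in\mathbb Z^n}\langle\sigma_0\sigma_x\rangle_\beta^2 .
\end{equation}
The critical value of $c\theta^2$ is thus the reciprocal of the bubble diagram.

For a chain this value is $1/\cosh2\beta$. On the critical square lattice, correlations decay as $|x|^{-1/4}$ \cite{McCoyWu}. There $\chi=\infty$, and every $\theta\ne0$ is detectable although the groups are asymptotically balanced. For $n\ge5$, the infrared bound makes the bubble diagram finite at the critical point \cite{FSS,Aizenman}, so a positive threshold remains.

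\subsection{Annotations that express dissimilarity}

Theorem~\ref{thm:tape} allows weights of either sign. The converse does not extend to couplings of either sign.

\begin{proposition}\label{prop:signs}
For every $c>0$ and $0<|\theta|<1$, there are annotations of size four, boundedly many per node and with couplings $\pm J$, such that $C=I$ and yet some estimator has $q^2\ge1/2$ with probability tending to one.
\end{proposition}

\begin{proof}
Let $N$ be a multiple of $2^n$, and divide $U$ into copies of $\mathbb F_2^n$. To each affine plane in each copy attach four annotations. Each has coupling $-J$ to a different one of the four nodes, and $+J$ to the other three. Their joint weight in Eq.~(\ref{eq:prior}) is $\cosh^4 2J$ if the product of the four labels is $+1$, and $\cosh4J$ otherwise.

Thus $\mu$ is invariant under multiplying the labels of one copy by $(-1)^{f}$, for any affine function $f$. Hence $C=I$. As $J\to\infty$, the law of a copy concentrates on the $2^{n+1}$ configurations $(-1)^f$. For any $\varepsilon>0$ we can therefore fix $n$ and $J$ so that the entropy per node is below $\varepsilon$. The copies are independent, so a deterministic set $\mathcal S$ of at most $e^{2\varepsilon N}$ labelings contains $\sigma$ with probability tending to one.

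Given $\sigma$, the score
\[
\frac{2}{c\theta N}\sum_{i<j}\tau_i\tau_j\Big(A_{ij}-\frac cN\Big)
\]
of a labeling $\tau$ has mean $(\tau^\top\sigma/N)^2-1/N$. By Bernstein's inequality, it deviates from its mean by more than $1/4$ with probability at most $2e^{-\gamma N}$, where $\gamma=\gamma(c,\theta)>0$. Take $2\varepsilon<\gamma$ and maximize the score over $\mathcal S$. A union bound proves the claim.
\end{proof}

\section{Discussion}

For two symmetric groups and a known ferromagnetic prior of the form (\ref{eq:prior}), the effect of annotations on detectability is determined by their pair correlations. Their sizes, overlaps, and cycles matter only through $\chi$. The same correlations supply a tape that reaches the threshold. Proposition~\ref{prop:signs} shows that this is a feature of similarity annotations. With mixed signs, useful information can be absent from all pair correlations.

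Several questions remain. Our algorithm guarantees a positive expected overlap, and we have not determined the optimal overlap. Its running time is a polynomial of large degree, and we do not claim that the spectral method of Ref.~\cite{Kawamoto} reaches the threshold. We have not treated more than two groups, or large annotations whose couplings vanish with $N$. Finally, the estimator in Proposition~\ref{prop:signs} uses exhaustive search. It is natural to ask whether $c\theta^2\chi=1$ remains the threshold for efficient algorithms in such examples.

\appendix

\section{Moments of the path sum}\label{app:moments}

In this appendix and the next, $K$ denotes positive constants depending only on $c,\theta,M,\delta$, and $N$ is large. Put
\[
\lambda=c|\theta\alpha|,\qquad \nu=c(D+|\Delta|),\qquad \rho=\frac{\nu}{\lambda^2},\qquad
\omega=\frac{\lambda^L}{N|\alpha|}.
\]
By Eq.~(\ref{eq:align}), $|\alpha|$, $\lambda$, and $\nu$ lie between positive constants. Also $\rho\le1/(1+\delta)$, and hence $N\rho^L\le1$.

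Let $w(a,b)=\sigma_a\sigma_bW_{ab}$. There are at most $NM$ links, and their weights $w$ sum to $N\alpha$. Each link conflicts with at most $\Xi=4M^3$ links, including itself. For $e=\{i,j\}$ write
\[
\sigma_i\sigma_j(A_e-c/N)=c\theta/N+Z_e .
\]
The $Z_e$ are independent and centered, with variance at most $p_e$. Equation~(\ref{eq:P}) becomes
\begin{equation}\label{eq:gauge}
\sigma_u\sigma_vP_{uv}=\sum_{\text{taped paths}}\ \prod_{l=1}^{L-1}w(a_l,b_l)\prod_{l=1}^L\Big(\frac{c\theta}N+Z_{e_l}\Big).
\end{equation}

\subsection{Sums over nonconflicting links}

The weights have both signs, so excluding conflicts requires an argument that preserves cancellations.

\begin{lemma}\label{lem:exclusion}
Let $0\le g\le L$, and let $X_1,\dots,X_g$ be sets of at most $\Xi(L+1-g)$ links each. Let $\Sigma(X_1,\dots,X_g)$ be the sum of $\prod_iw(x_i)$ over pairwise nonconflicting links $x_i\notin X_i$. Then
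\[
\big|\Sigma(X_1,\dots,X_g)/(N\alpha)^g-1\big|\le KgL/N .
\]
\end{lemma}

\begin{proof}
We use induction on $g$; the case $g=0$ is trivial. First let $x_g$ range over all links outside $X_g$. This gives $(N\alpha+O(L))\,\Sigma(X_1,\dots,X_{g-1})$.

Then subtract the terms in which $x_g$ has a conflict. Classify them by the first index $i$ for which $x_i$ conflicts with $x_g$, and by the pair $(x_i,x_g)$. There are at most $LNM\Xi$ classes. In each class the other $g-2$ links give a sum of the same form, with each forbidden set enlarged by at most $2\Xi$ links. The induction hypothesis applies and bounds that sum by $2|N\alpha|^{g-2}$ in absolute value.

After division by $(N\alpha)^g$, the error has increased by at most $KL/N$. This constant is independent of $g$, because the induction hypothesis was used only to bound the normalized sums by two, which holds once $KL^2/N\le1$.
\end{proof}

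For all but at most $M^2$ nodes $v$, the links $(u,u)$ and $(v,v)$ do not conflict. For these $v$, Lemma~\ref{lem:exclusion} with $g=L-1$ gives
\begin{equation}\label{eq:mean}
\E[\sigma_u\sigma_vP_{uv}]=(1+o(1))\frac{(c\theta\alpha)^L}{N\alpha},
\end{equation}
uniformly in $v$. For the other nodes, $P_{uv}=0$.

\subsection{Second moment}

We now prove
\begin{equation}\label{eq:second}
\E P_{uv}^2\le K\omega^2 .
\end{equation}
Expand Eq.~(\ref{eq:gauge}) as $\sum_F\hat P(F)\prod_{e\in F}Z_e$, where $F$ ranges over sets of pairs. By orthogonality,
\[
\E P_{uv}^2\le\sum_F\hat P(F)^2\prod_{e\in F}p_e .
\]

A \emph{placement} $\pi$ consists of a set $I\subset\{1,\dots,L\}$ and values of $(b_{l-1},a_l)$ for $l\in I$ that extend to a taped path from $u$ to $v$. Its edge set is $F=\{e_l:l\in I\}$. The coefficient $\hat P(F)$ is the sum, over placements with edge set $F$, of
\[
\hat P(\pi)=\Big(\frac{c\theta}N\Big)^{L-|I|}\sum_{\text{paths extending }\pi}\ \prod_{l=1}^{L-1}w(a_l,b_l).
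\]
Call the maximal intervals of $I$ \emph{runs} and those of its complement \emph{gaps}. Let $s$ be the number of gaps. If $s\ge1$, exactly $s-1$ runs contain neither $1$ nor $L$. We call these runs interior.

\emph{Size of a coefficient.} Let $\Pi(\pi)$ be the product of $|W_{a_lb_l}|$ over those $l$ with $l,l+1\in I$. Of the remaining links with $1\le l\le L-1$, at most $2s$ have one prescribed endpoint, and each of these has at most $M$ values. The other $L-|I|-s$ links are free. Applying Lemma~\ref{lem:exclusion} to the free links gives
\begin{equation}\label{eq:coef}
|\hat P(\pi)|\le2\lambda^{L-|I|}\Big(\frac{M^2}{N|\alpha|}\Big)^s\Pi(\pi).
\end{equation}

\emph{Number of placements.} Different links of a taped path do not conflict. Two of its edges are therefore consecutive exactly when an endpoint of one and an endpoint of the other form a pair in $\Gamma$. Hence $F$ determines its division into runs, and determines each run up to reversal. An edge containing $u$ must be $e_1$, and an edge containing $v$ must be $e_L$. It follows that $F$ determines $s$. It has one placement if $s=0$, and at most $(2L)^{s-1}$ placements if $s\ge1$.

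\emph{Sum over runs.} Extend Eq.~(\ref{eq:sbm}) to $i=j$ for the purpose of upper bounds. For every node $x$,
\[
\sum_{a,b}p_{xa}W_{ab}^2=c(D+\theta\sigma_x\Delta)\le\nu,\qquad\sum_ap_{xa}\le2c .
\]
Sum the products of $p_e$ and $W^2$ along a run of length $k$, dropping the conflict restrictions. If one end is prescribed, the result is at most $K\nu^k$. If neither is prescribed, it is at most $KN\nu^k$. If both are prescribed, it is at most $K\nu^k/N$.

The terms with $s=0$ thus contribute at most $K\nu^L/N\le K\omega^2N\rho^L\le K\omega^2$. For $s\ge1$, apply the Cauchy--Schwarz inequality to the placements of each $F$, and use Eq.~(\ref{eq:coef}). A given set $I$ then contributes at most
\[
(2L)^{s-1}\cdot4\lambda^{2(L-|I|)}\Big(\frac{M^2}{N|\alpha|}\Big)^{2s}\cdot K^{s+1}N^{s-1}\nu^{|I|}
\le K\omega^2\Big(\frac{KL}N\Big)^{s-1}\rho^{|I|}.
\]
The set $I$ is specified by the lengths of its two end runs, which may be zero, and the endpoints of its interior runs. The sum of $\rho^{|I|}$ over sets with $s$ gaps is therefore at most $(1-\rho)^{-2}L^{2(s-1)}$. Since $L^3/N\to0$, summing over $s$ proves Eq.~(\ref{eq:second}).

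\section{Computation and rounding}\label{app:algorithm}

We approximate $P_{uv}$ by color coding \cite{AYZ}, as in Ref.~\cite{HopkinsSteurer}, but apply it to shadows. Pad the shadow of each link to exactly $2M$ elements, using dummy elements private to that link. Color all nodes and dummies independently and uniformly with $k=2M(L+1)$ colors. Call a sequence of $L+1$ links \emph{colorful} if the $k$ elements of its padded shadows, counted with multiplicity, have distinct colors. A sequence with a conflict is never colorful. A taped path is colorful with probability $k!/k^k\ge e^{-k}$.

For a given coloring, the sum in Eq.~(\ref{eq:P}) over colorful sequences is computed by dynamic programming. The state is the last link and the set of colors used, so the time is $2^kN^{O(1)}=N^{O(1)}$. Average over $n$ independent colorings and divide by $k!/k^k$ to obtain $\tilde P_{uv}$. Given $G$, this is an unbiased estimate of $P_{uv}$. Its standard deviation is at most $e^kn^{-1/2}$ times the sum of the absolute values of the terms in Eq.~(\ref{eq:P}). Since $\E|A_e-c/N|\le3c/N$,
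\[
\E|\tilde P_{uv}-P_{uv}|\le e^kn^{-1/2}(3c/N)^L(NM)^{L-1}.
\]
We have $\omega\ge N^{-K}$, so a polynomial value of $n$ makes this at most $\omega/N^2$.

Fix $u=1$, and let $x=(P_{uv})_v$ and $\tilde x=(\tilde P_{uv})_v$. Equations~(\ref{eq:mean}) and (\ref{eq:second}) give
\[
|\E\,x^\top\sigma|\ge N\omega/2,\qquad\E\|x\|^2\le K_1N\omega^2
\]
for a constant $K_1$. By the Paley--Zygmund inequality, $|x^\top\sigma|\ge N\omega/4$ with probability at least $1/(16K_1)$. By Markov's inequality, $\|x\|^2>32K_1^2N\omega^2$ with probability at most $1/(32K_1)$. Also $\E\|\tilde x-x\|_1\le\omega/N$. Hence there is a constant $\kappa_1\in(0,1)$ such that, with probability at least $\kappa_1$,
\[
|\tilde x^\top\sigma|\ge\kappa_1\sqrt N\,\|\tilde x\|>0 .
\]

If $\tilde x=0$, output any labeling. Otherwise rescale $\tilde x$ so that $\|\tilde x\|^2=N$, and clip its entries to $[-1/\kappa_1,1/\kappa_1]$. Since $(|z|-1/\kappa_1)_+\le\kappa_1z^2/4$, clipping changes $\tilde x^\top\sigma$ by at most $\kappa_1N/4$. Draw the $\hat\sigma_v$ independently, with means equal to $\kappa_1$ times the clipped entries. On the event above, the conditional mean of $|q|$ is at least $3\kappa_1^2/4$. This proves Theorem~\ref{thm:tape} with $\kappa=3\kappa_1^3/4$.

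\section{Reduction to the patch tree}\label{app:tree}

We prove Lemma~\ref{lem:tree}. Write $\bar\sigma=N^{-1}\sum_i\sigma_i$. By Lemma~\ref{lem:local}, $\E\bar\sigma^2=\bar C\to0$.

\subsection{Exploration of the graph}

Choose an independent uniform root $o\in U$ as the center of generation zero. For each center $v$ of generation less than $L$ and each $j\in V(v)$, follow every edge $\{j,w\}$ of $G$ except the edge by which $v$ was reached. Create a child center at $w$, attached at $j$. As before, centers of generation $L$ are treated as heavy.

The outcome $\mathcal T$ records the positions and attachments. Let $T$ be the set of edges followed, and let $V$ and $\Lambda$ be the unions of the cores and of the patches. Let $\mathcal R_n$ be the set of outcomes with at most $n$ centers and pairwise disjoint patches. Constants below may depend on $n$, $M$, and $c$.

An outcome in $\mathcal R_n$ occurs exactly when the root is the specified one and the edges of $G$ meeting $V$ are those in $T$. The probabilities $p_{ij}$ of the pairs meeting $V$ sum to $c|V|+O(|\bar\sigma|+1/N)$. Consequently,
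\begin{equation}\label{eq:explore}
\Prob(\mathcal T\mid\sigma)=\Phi(\mathcal T,\sigma)\,e^{O(|\bar\sigma|+1/N)},\qquad
\Phi(\mathcal T,\sigma)=\frac1N\Big(\frac cN\Big)^{|T|}e^{-c|V|}\prod_{\{j,w\}\in T}(1+\theta\sigma_j\sigma_w).
\end{equation}
In the patch tree, the probability of the same outcome together with labels $\sigma_\Lambda$ is exactly
\[
\Phi(\mathcal T,\sigma)\prod_v\mu(\sigma_{\Lambda(v)}).
\]
Indeed, a child at $w$ with label $\sigma_w$ has Poisson intensity $c(1+\theta\sigma_j\sigma_w)/(2N)$, and conditioning its patch on $\sigma_w$ contributes a factor of two.

For an outcome with $b$ centers, $\Phi=O(N^{-b})$, and given the positions there are $O(1)$ possible attachments. Sums over $\mathcal R_n$ are therefore bounded by constant multiples of averages over independent uniform centers. For disjoint patches, repeated use of Lemma~\ref{lem:influence}(ii) bounds the total variation distance between $\mu(\sigma_\Lambda)$ and $\prod_v\mu(\sigma_{\Lambda(v)})$ by
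\[
\sum_{v\ne v'}\ \sum_{i\in\Lambda(v),\,j\in\Lambda(v')}C_{ij}.
\]
Each node lies in at most $M$ patches, so the average of this sum is at most $n^2M^2\bar C$. The two laws of $(\mathcal T,\sigma_\Lambda)$, restricted to $\mathcal R_n$, thus differ in $\ell^1$ norm by $O(\bar C+\sqrt{\bar C}+1/N)=o(1)$.

In the patch tree, the number of centers is dominated by the first $L+1$ generations of a Poisson($cM$) branching process. Two independent uniform patches intersect with probability at most $M^2/N$. Hence $\mathcal R_n$ has probability tending to one if $N\to\infty$ and then $n\to\infty$. By the preceding comparison, the same holds for the exploration of $G$. In the rest of the proof, $o(1)$ refers to this order of limits.

\subsection{Revealing the exterior}

Let $\mathcal F$ consist of $o$, $G$, the labels outside $V$, and the private randomness of the estimator. Put $y=\E[\sigma_o\mid\mathcal F]$.

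The set $V$ is determined by $(o,G)$, and pairs not meeting $V$ contribute a likelihood factor independent of $\sigma_V$. Every node sharing an annotation with $V$ lies in $\Lambda$. By Eqs.~(\ref{eq:prior}) and (\ref{eq:explore}), the conditional law of $\sigma_V$ on $\mathcal R_n$ is therefore proportional to
\[
\mu(\sigma_V\mid\sigma_{\Lambda\setminus V})\prod_{\{j,w\}\in T}(1+\theta\sigma_j\sigma_w)\;e^{O(|\bar\sigma|+1/N)} .
\]
Changing $\sigma_V$ changes $\bar\sigma$ by only $O(1/N)$. Let $g$ be the mean of $\sigma_o$ computed without the last factor, and put $g=0$ outside $\mathcal R_n$. Then $|g|\le1$, $\E|y-g|=o(1)$, and $g$ depends only on $\mathcal T$ and the shell labels. It follows that
\[
\E y^2=\E(2\sigma_oy-y^2)=\E(2\sigma_og-g^2)+o(1)=\E_{\rm tree}(2\sigma_og-g^2)+o(1)\le m_L+o(1).
\]
The last inequality holds because conditional expectation minimizes the mean squared error in the patch tree.

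Finally, $q'=N^{-1}\sum_{i\notin V}\hat\sigma_i\sigma_i$ is determined by $\mathcal F$, and $\E|q-q'|\le\E|V|/N=o(1)$. Since $o$ is uniform and independent of $(\hat\sigma,\sigma)$,
\[
\E q^2=\E[q\,\hat\sigma_o\sigma_o]=\E[q'\hat\sigma_oy]+o(1)\le\sqrt{\E q^2}\sqrt{\E y^2}+o(1).
\]
Thus $\E q^2\le m_L+o(1)$. Neither $\E q^2$ nor $m_L$ depends on $n$, which proves Lemma~\ref{lem:tree}.

\end{document}
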